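# A Short Convergence Proof for the Steepest Descent-like Method in Variable Order Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bello Cruz and Bouza Allende showed that the accumulation points of their steepest descent-like method for unconstrained problems with a variable order are stationary. We give a short, self-contained proof under weaker hypotheses: the objective is continuously differentiable, the ordering cones lie in a common half-space, the map of dual generators is closed, and the scaling parameters are bounded away from zero. No Lipschitz condition is used. We also recover their result for $K$-convex objectives: if, in addition, some point dominates all iterates and the parameters follow their square-summable rule (or are bounded), then the iterates are bounded and accumulate only at weak solutions.

**Keywords** Armijo rule · $K$-convexity · steepest descent · variable order · vector optimization

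**Mathematics Subject Classification (2010)** 90C29 · 90C30

## 1 Introduction

In a vector optimization problem with variable order, the cone used to compare objective values changes with the current point. Such models describe preferences that vary from one decision to another; see [1, 2].

The steepest descent method was developed for multicriteria problems in [3] and for a general fixed cone in [4]. Bello Cruz and Bouza Allende [5] carried it over to variable orders. Inexact projected gradient and Newton-like methods followed; see [6, 7].

The main result of [5], Theorem 5.1, states that every accumulation point is stationary. It assumes that

- (i) all ordering cones lie in one Daniell cone;
- (ii) the map $G$ of normalized dual generators is closed;
- (iii) $G$ is Lipschitz in the Hausdorff distance;
- (iv) the Jacobian of the objective is locally Lipschitz;

and that the scaling parameters $\beta_k\ge\delta>0$ are bounded. Theorem 5.2 of [5] adds boundedness of the iterates and weak efficiency in the convex case.

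The proof in [5] first establishes a Lipschitz estimate for a support function and the convergence of the vector of objective values. It then extracts convergent subsequences of points, directions, parameters and stepsizes, and treats two cases according to the limiting stepsize. The later proof of [6, Theorem 4.3], for a constrained and inexact method, keeps the Lipschitz assumptions and the two cases.

In this work we prove both theorems of [5] directly. A single linear combination of the objectives decreases along the iterates. Near a nonstationary point, a single fixed descent direction shows that it decreases by a fixed amount, and this cannot happen infinitely often. We take no limits of directions or stepsizes, and we need neither multipliers nor a theory of monotone sequences in cones. Assumptions (iii) and (iv) and the upper bound on $\beta_k$ disappear from the stationarity theorem, and (i) is relaxed to containment in a half-space.

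Several ingredients are classical. Arguing from a locally uniform decrease is Polak's scheme [8]. Continuity of the derivative is known to suffice for a fixed order [3, 4] and for scalar Armijo methods; see, for instance, [9, Theorem 4.11]. Lemma 4.1 is familiar for fixed orders; compare [10, Proposition 2.9]. The boundedness argument is the quasi-Fejér estimate of [11], also used in [5], and Proposition 5.1 uses the trapping argument found in [12]. Our contribution is to reduce the variable order analysis to these tools, through Lemma 2.1 and the estimates (11).

Section 2 fixes the notation and the hypotheses, and Section 3 derives the one consequence of $K$-convexity that we need. Section 4 recalls the algorithm. Its convergence is proved in Section 5.

## 2 Preliminaries

We write $B(x,r)$ for the closed Euclidean ball. Throughout, $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $\nabla F$, and each $K(x)\subset\mathbb R^m$ is a pointed, closed, convex cone with nonempty interior. We study

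$$K\text{-}\min F(x). \tag{1}$$

A point $x$ is a *weak solution* if $F(u)-F(x)\notin-\operatorname{int}K(x)$ for all $u$. It is *stationary* if $\nabla F(x)v\notin-\operatorname{int}K(x)$ for all $v$.

As in [5], $G(x)$ is a compact set of unit vectors whose convex hull generates the dual cone $K^*(x)$, and

$$\rho(x,z):=\max_{y\in G(x)}\langle y,z\rangle,\qquad \phi(x,v):=\rho(x,\nabla F(x)v).$$

Both functions are sublinear in the second argument, and $|\rho(x,z)|\le\|z\|$. Moreover,

$$\rho(x,z)\le0\iff z\in-K(x),\qquad \rho(x,z)<0\iff z\in-\operatorname{int}K(x). \tag{2}$$

The first equivalence is the bipolar identity $K^{**}(x)=K(x)$. For the second, a strict inequality persists near $z$. Conversely, if $B(z,\varepsilon)\subset-K(x)$, then $\langle y,z+\varepsilon y\rangle\le0$ for all $y\in G(x)$, so $\rho(x,z)\le-\varepsilon$. In particular,

$$x\text{ is stationary}\iff\phi(x,v)\ge0\ \text{ for all }v. \tag{3}$$

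We use two hypotheses.

**(H1)** There is a unit vector $p$ such that $\langle p,z\rangle\ge0$ for all $x\in\mathbb R^n$ and $z\in K(x)$.

**(H2)** The graph $Gr(G)=\{(x,y):y\in G(x)\}$ is closed.

**Remark 2.1** Hypothesis (H2) is (ii), and (H1) follows from (i). Indeed, a Daniell cone is a convex cone for which every decreasing sequence that is bounded below converges to its infimum. It cannot be $\mathbb R^m$, for then every sequence would converge. A convex cone other than $\mathbb R^m$ lies in a closed half-space whose boundary contains the origin [13, Corollary 11.7.3].

**Lemma 2.1** *Under (H1), $\langle p,z\rangle\le\rho(x,z)$ for all $z\in-K(x)$.*

*Proof* Put $a=-\rho(x,z)\ge0$. Then $\rho(x,z+ap)\le-a+a\|p\|=0$, so $z+ap\in-K(x)$. By (H1), $\langle p,z\rangle+a\le0$. □

## 3 K-convexity

Following [5], $F$ is *$K$-convex* if $\lambda F(u)+(1-\lambda)F(u')-F(x)\in K(x)$ whenever $x=\lambda u+(1-\lambda)u'$ and $\lambda\in[0,1]$. The gradient inequality of [5, Proposition 3.4] needs no continuity of the map $K$, provided the base point is placed inside the segment.

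**Proposition 3.1** *If $F$ is $K$-convex, then for all $x,u\in\mathbb R^n$,*

$$\phi(x,u-x)\le\rho(x,F(u)-F(x)). \tag{4}$$

*In particular, every stationary point is a weak solution.*

*Proof* Let $w=u-x$ and $t>0$. Since $x=\frac{t}{1+t}u+\frac1{1+t}(x-tw)$, $K$-convexity gives

$$F(u)-F(x)+\frac{F(x-tw)-F(x)}{t}\in K(x).$$

Letting $t\to0$, we obtain $F(u)-F(x)-\nabla F(x)w\in K(x)$. Taking inner products with $y\in G(x)$ and maximizing yields (4). The last assertion follows from (2), (3) and (4). □

## 4 The Steepest Descent-like Method

Fix $\sigma\in(0,1)$ and positive parameters $\beta_k$. In [5] the condition $\beta_k\ge\delta>0$ is part of the definition of the method. We state it explicitly where it is used.

**Algorithm A** [5]

*Initialization:* Choose $x^0\in\mathbb R^n$.

*Iterative step:* Let $v^k$ be the unique minimizer of the strongly convex function $\frac12\|v\|^2+\beta_k\phi(x^k,v)$. Stop if $v^k=0$. Otherwise, let $s^k=\gamma_kv^k$ be the first of the trial steps $s=v^k,\ v^k/2,\ v^k/4,\dots$ that satisfies

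$$F(x^k)+\sigma\nabla F(x^k)s-F(x^k+s)\in K(x^k), \tag{5}$$

and set $x^{k+1}=x^k+s^k$.

We need only two properties of the direction.

**Lemma 4.1** *For all $w\in\mathbb R^n$,*

$$\beta_k\phi(x^k,v^k)=-\|v^k\|^2, \tag{6}$$

$$\langle v^k,w\rangle\ge-\beta_k\phi(x^k,w). \tag{7}$$

*Proof* On $t>0$, the function $\frac12t^2\|v^k\|^2+t\beta_k\phi(x^k,v^k)$ is minimal at $t=1$. Its derivative vanishes there, which is (6). Comparing $v^k$ with $v^k+tw$ and using sublinearity, we get

$$0\le t\langle v^k,w\rangle+\tfrac12t^2\|w\|^2+t\beta_k\phi(x^k,w).$$

Dividing by $t>0$ and letting $t\to0$ gives (7). □

Next, put $R(x,s):=F(x+s)-F(x)-\nabla F(x)s$. By (2), the test (5) says that $\rho\big(x^k,(1-\sigma)\nabla F(x^k)s+R(x^k,s)\big)\le0$. Hence a trial step $s$ passes the test whenever

$$\|R(x^k,s)\|\le-(1-\sigma)\phi(x^k,s). \tag{8}$$

If $v^k\neq0$, then $\phi(x^k,v^k)<0$ by (6). So (8) holds for all sufficiently short trial steps, and the algorithm is well defined. If $v^k=0$, then $x^k$ is stationary by (7) and (3).

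## 5 Convergence of the Method

From now on, Algorithm A generates an infinite sequence $\{x^k\}$. Under (H1), define

$$f(x):=\langle p,F(x)\rangle.$$

By (6) and (2), $\nabla F(x^k)s^k\in-K(x^k)$. Taking the inner product of (5) with $p$ and applying Lemma 2.1, we obtain

$$f(x^k)-f(x^{k+1})\ge-\sigma\langle p,\nabla F(x^k)s^k\rangle\ge-\sigma\phi(x^k,s^k)\ge0. \tag{9}$$

**Theorem 5.1** *Assume (H1), (H2) and $\beta_k\ge\delta>0$ for all $k$. Then every accumulation point of $\{x^k\}$ is stationary.*

*Proof* Let $x^*$ be an accumulation point. The sequence $\{f(x^k)\}$ is nonincreasing by (9), so it converges to $f(x^*)$.

Suppose that $x^*$ is not stationary. Choose a unit vector $d$ and $c>0$ with $\phi(x^*,d)<-c$. The set $\{x:\phi(x,d)\ge-c\}$ is closed, because it is the projection of the closed set $\{(x,y)\in Gr(G):\langle y,\nabla F(x)d\rangle\ge-c\}$ and $y$ ranges in the compact unit sphere. By this and the continuity of $\nabla F$, there is $r>0$ such that

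$$\phi(x,d)\le-c,\qquad \|R(x,s)\|\le(1-\sigma)c\|s\|\qquad\text{for all }x\in B(x^*,r),\ \|s\|\le r. \tag{10}$$

Let $x^k\in B(x^*,r)$. By (7) with $w=d$, and then by (6),

$$\|v^k\|\ge c\beta_k,\qquad \phi(x^k,v^k)=-\|v^k\|^2/\beta_k\le-c\|v^k\|.$$

Thus every trial step satisfies $\phi(x^k,s)\le-c\|s\|$. By (8) and (10), every trial step of length at most $r$ passes the test. Since the accepted step is either $v^k$ or half of a rejected step, we conclude, using (9), that

$$\|s^k\|\ge\min\{c\beta_k,r/2\},\qquad f(x^k)-f(x^{k+1})\ge\sigma c\|s^k\|. \tag{11}$$

So $f$ decreases by at least $\sigma c\min\{c\delta,r/2\}$ at each of the infinitely many iterates in $B(x^*,r)$. This contradicts the convergence of $\{f(x^k)\}$. □

For the convex case we set, as in [5],

$$T:=\{u\in\mathbb R^n:F(x^k)-F(u)\in K(x^k)\ \text{for all }k\},\qquad \xi_k:=\max_{y\in G(x^k)}\|\nabla F(x^k)^Ty\|.$$

Here $\xi_k>0$, since $\phi(x^k,v^k)<0$.

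**Theorem 5.2** *In addition to the hypotheses of Theorem 5.1, assume that $F$ is $K$-convex, that $T\neq\emptyset$, and that one of the following holds:*

*(a) $\beta_k=\alpha_k/\xi_k$ with $\sum_k\alpha_k^2<\infty$;*

*(b) $\{\beta_k\}$ is bounded.*

*Then $\{x^k\}$ is bounded, so it has an accumulation point, and all its accumulation points are weak solutions of Problem (1).*

*Proof* Fix $u\in T$. By (4) and (2), $\phi(x^k,u-x^k)\le0$. Hence $\langle s^k,u-x^k\rangle\ge0$ by (7), and

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2+\|s^k\|^2.$$

Boundedness therefore follows once $\sum_k\|s^k\|^2<\infty$.

Under (a), identity (6) gives $\|v^k\|^2\le\beta_k\xi_k\|v^k\|$, so $\|s^k\|\le\|v^k\|\le\alpha_k$. Under (b), relations (6) and (9) give

$$\|s^k\|^2\le\gamma_k\|v^k\|^2=-\beta_k\phi(x^k,s^k)\le\frac{\sup_j\beta_j}{\sigma}\big(f(x^k)-f(x^{k+1})\big),$$

and the right-hand side is summable because $f(x^k)\ge f(u)$ by (H1).

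Finally, the accumulation points are weak solutions by Theorem 5.1 and Proposition 3.1. □

In view of Remark 2.1, Theorems 5.1 and 5.2(a) contain Theorems 5.1 and 5.2 of [5], so their proof is complete. The rest of this section discusses the hypotheses.

Rule (a) together with $\beta_k\ge\delta$ forces $\xi_k\to0$, which is restrictive. The estimates (11) also allow us to relax this lower bound.

**Proposition 5.1** *Theorems 5.1 and 5.2 remain valid if $\beta_k\ge\delta$ is replaced by $\sum_k\beta_k=\infty$. In Theorem 5.2(a), it may also be replaced by $\sum_k\alpha_k=\infty$.*

*Proof* Let $x^*$ be a nonstationary accumulation point. The derivation of (11) did not use $\delta$. Put

$$E_k:=\|x^k-x^*\|+\frac{f(x^k)-f(x^*)}{\sigma c}.$$

Both terms are nonnegative, and $E_k\to0$ along a subsequence. If $E_k\le r$, then $x^k\in B(x^*,r)$, and $E_{k+1}\le E_k$ by (11). Hence (11) holds for all large $k$. Summing it gives $\sum_k\min\{c\beta_k,r/2\}<\infty$, and so $\sum_k\beta_k<\infty$, a contradiction.

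The proof of boundedness in Theorem 5.2 did not use $\delta$ either. Under (a), it follows that $\xi_k\le\|\nabla F(x^k)\|$ is bounded, so $\sum_k\alpha_k=\infty$ implies $\sum_k\beta_k=\infty$. □

**Remark 5.1** Some lower restriction on the parameters is needed. Take $n=m=1$, $K(x)=\mathbb R_+$, $F(x)=x^2/2$, $\sigma=1/2$, $x^0=1$, and rule (a) with $\alpha_k=2^{-k-2}$. Every full step $v^k=-\alpha_k$ is accepted and $0\in T$, but $x^k\to1/2$, which is not stationary.

**Remark 5.2** Hypothesis (H1) cannot simply be omitted. Take $n=1$ and $F(x)=(x,0)$. Let $K(x)$ be the cone $\{z:z_1\le-|z_2|\}$ rotated by the angle $\pi x$, and let $G(x)$ consist of its two unit extreme directions. Then (H2) holds, $\phi(0,v)=-v/\sqrt2$ and $\phi(1,v)=v/\sqrt2$. With $\beta_k=\sqrt2$ and $x^0=0$, the iterates alternate between the nonstationary points $0$ and $1$.

## 6 Concluding Remarks

The variability of the order enters the stationarity proof in only two places. Hypothesis (H1) supplies a scalar function that decreases along the iterates, and (H2) keeps one descent direction uniformly good near a nonstationary point. The rest is an elementary estimate for backtracking.

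We have not treated the constrained and inexact methods of [6]. Nor do we prove convergence of the whole sequence in the $K$-convex case, a question left open in [5, Remark 5.1].
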